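\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{parskip,xspace}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cX}{\mathcal{X}}\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}\newcommand{\cY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}\newcommand{\Ehat}{\widehat{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}\newcommand{\I}{\mathbb{I}}
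\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{^{(#1)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\pihat}{\widehat{\pi}}\newcommand{\vhat}{\widehat{v}}
\newcommand{\Ccov}{C_{\mathsf{cov}}}
\newcommand{\Conc}{\mathsf{Conc}}
\newcommand{\Alg}{\mathbf{Alg}}
\newcommand{\Probe}{\textnormal{\textsc{Probe}}\xspace}
\newcommand{\Relabel}{\textnormal{\textsc{Relabel}}\xspace}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Offline Learnability Implies Online Learnability:\\
Black-Box Reductions and the Necessity of Density Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several offline reinforcement learning methods have online counterparts under
\emph{coverability}, but each counterpart was found by redesigning one
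particular method. We prove a general theorem of this kind. Take any offline
algorithm, and suppose there merely \emph{exists} a data distribution from which
it finds a good policy with $n$ samples, for every reward function and horizon.
Then the algorithm can be used as a black box to learn online, with no offline
data and no value, weight or model class. The number of episodes is polynomial in
$n$, the coverability, the horizon, the number of actions, the inverse accuracy,
and the description lengths of states and policies.

The proof compiles the offline algorithm into a small class of weight functions.
In particular, for data logged by a mixture of policies, approximate density
ratio realizability is \emph{necessary} for offline learning with arbitrary
rewards, as well as sufficient. A second reduction handles value-based algorithms
that work only for some rewards: under $Q^\star$-realizability, it turns
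off-policy evaluators and pessimistic optimizers into exploration algorithms.
Both reductions are statistical, and neither is computationally efficient.
\end{abstract}

\section{Introduction}

An offline reinforcement learning (RL) algorithm is handed its data, while an
online algorithm has to find its own. How much harder is the second task?
\citet{xie2023role} showed that under Bellman completeness it is not much harder.
If a data distribution with good coverage exists, a property they call
\emph{coverability}, then online learning is sample-efficient, even though the
learner does not know that distribution. \citet{amortila2024harnessing} proved a
parallel result for \emph{density ratio modeling}, in which completeness is
replaced by realizability of $Q^\star$ and of ratios of occupancy measures.

Both results rebuild a specific offline method around optimism. They leave open
whether we are seeing two fortunate cases or a general law.
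\citet{amortila2024harnessing} raise this issue when they ask for generic
reductions from online to offline RL. Their own reduction needs an offline
dataset that covers the optimal policy. It works without one only if the offline
algorithm already has an optimistic risk bound, which standard algorithms do not.
We address the following question.
\begin{center}
\emph{If a problem can be learned offline from good data, can it be learned
online from none?}
\end{center}
The difficulty is that an arbitrary offline algorithm promises nothing on the
poor data available early in exploration. It gives no confidence set, and it need
not signal when it fails. Indeed, with no further hypothesis the answer is no
(Proposition~\ref{prop:limits}).

\paragraph{Our contributions.}
We show that under coverability the answer is yes, provided that the offline
algorithm is not tied to one reward function.
\begin{itemize}
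\item \textbf{A black-box reduction from online to offline RL.} Suppose an offline
algorithm succeeds for all rewards and horizons on \emph{some} data distribution.
Then our reduction, \Probe, learns online with polynomial overhead
(Theorem~\ref{thm:main}). The data distribution may be unknown and may be tailored
to the environment. The offline algorithm only has to output a policy.
\item \textbf{Density ratios are necessary.} Every such algorithm determines a
weight function class of polynomial log-cardinality that approximates the
differences between occupancy measures, relative to its data
(Theorem~\ref{thm:necessity}). For data logged by a mixture of policies, it
approximates the density ratios themselves. With a simple converse
(Proposition~\ref{prop:converse}), this characterizes offline learnability for
arbitrary rewards up to polynomial factors.
\item \textbf{A reduction for value-based algorithms.} Methods that rely on
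Bellman completeness do not handle arbitrary rewards. For these we give a second
reduction, \Relabel, which calls the offline algorithm only on rewards whose
optimal value function lies in a given class (Theorem~\ref{thm:relabel}). It
recovers polynomial sample complexity in the settings of both
\citet{xie2023role} and \citet{amortila2024harnessing}.
\end{itemize}

\paragraph{Paper organization.}
Section~\ref{sec:setup} defines offline learnability. Section~\ref{sec:probe}
presents the first reduction and the necessity theorem, and
Section~\ref{sec:relabel} presents the second reduction.
Section~\ref{sec:discussion} discusses limitations. The appendix contains further
related work and complete proofs.

\subsection{Preliminaries}

\paragraph{Markov decision processes.}
We have finite sets of states $\cX$ and actions $\cA$, and a horizon $H$. Write
$\cZ=\cX\times\cA$ and $z_h=(x_h,a_h)$. The \emph{dynamics} $P$ consist of an
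initial distribution $d_1$ and kernels $P_h:\cZ\to\Delta(\cX)$. A \emph{reward
function} $r$ consists of mean rewards $r_h:\cZ\to[-1,1]$. A Markov policy $\pi$
has occupancy measures $d_h^\pi(z)=\Prob^\pi[z_h=z]$ and value
$J_r(\pi)=\sum_h\ip{r_h}{d_h^\pi}$. Here $\ip{u}{q}=\sum_z u(z)q(z)$. We write
$uq$ for the pointwise product and $\nrm{q}_1=\sum_z|q(z)|$. For a distribution
$p$ over policies, $d_h^p=\E_{\pi\sim p}\,d_h^\pi$.

\paragraph{Online RL.}
The learner knows a finite class $\Pi$ of deterministic Markov policies. In each
episode it runs a policy and sees the states, actions and realized rewards $R_h$.
These satisfy $R_h\ge0$ and $\sum_hR_h\le1$. We write $J$ for the value under the
true reward function. The goal is to find $\pihat$ with
$J(\pihat)\ge\max_{\pi\in\Pi}J(\pi)-\eps$.

\section{Problem Setup: Offline Learnability and Coverability}
\label{sec:setup}

Our only structural condition is coverability.

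\begin{definition}[Coverability; \citealp{xie2023role}]
$\Ccov$ is the smallest number such that, for some
$\mu_1^\star,\dots,\mu_H^\star\in\Delta(\cZ)$, we have
$d_h^\pi\le\Ccov\,\mu_h^\star$ for all $\pi\in\Pi$ and $h\in[H]$.
\end{definition}
Throughout, $C\ge\Ccov$ is an upper bound known to the learner.

\paragraph{Offline RL.}
Fix a horizon $\ell\le H$, a reward function $r$ on layers $1,\dots,\ell$, and a
data distribution $\mu=(\mu_1,\dots,\mu_\ell)$. A \emph{dataset} contains $n$
independent tuples $(z,y,x')$ for each layer $h\le\ell$. Here $z\sim\mu_h$, the
reward $y\in\{\pm1\}$ has mean $r_h(z)$, and $x'\sim P_h(z)$ is independent of $y$
given $z$. The episode ends at layer $\ell$, so tuples of that layer have no next
state. An \emph{offline algorithm} is any randomized map from datasets to
(possibly randomized) Markov policies. Signed rewards are only a convenience:
replacing $y$ by $(1+y)/(2H)$ restores the usual normalization.

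Let $\Pi^+$ be the set of policies that follow one member of $\Pi$ up to some
layer and another afterwards. For a product class
$\Pi=\Pi_1\times\dots\times\Pi_H$ we have $\Pi^+=\Pi$.

\begin{definition}[Offline learnability]
\label{def:learns}
An offline algorithm $\Alg$ \emph{$(n,\eps_0)$-learns} the dynamics $P$ if for
every horizon $\ell\le H$ there exists a data distribution $\mu\ind{\ell}$ with
the following property. For every reward function $r$ on layers $1,\dots,\ell$,
given a dataset from $\mu\ind{\ell}$ with $n$ tuples per layer, $\Alg$ returns
with probability at least $9/10$ a policy $\pihat$ such that
\[
J_r(\pihat)\ge\max_{\pi\in\Pi^+}J_r(\pi)-\eps_0 .
\]
\end{definition}

This definition asks very little about the data. The algorithm has to succeed on
just one distribution per horizon, which may depend on $P$ and need not come from
any policy. The substantive requirement is that the rewards are arbitrary. This is
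the regime of importance weighting, which reweights observed rewards without
modeling them.

\paragraph{What a reduction can hope for.}
We allow sample complexity to depend on $\log|\cX|$, the number of bits in an
observation. The next result shows that neither this dependence nor a requirement
on rewards can be dropped altogether.

\begin{proposition}
\label{prop:limits}
For every $H\ge5$ there are two families of MDPs with $|\cA|=2$, $|\Pi|=2^H$,
$\Pi^+=\Pi$, $\Ccov\le4$ and optimal value $1$. On each family, every online
learner that uses fewer than $2^{H-4}$ episodes has $\E[J(\pihat)]<1/7$ on some
member. Nevertheless:
\begin{enumerate}
\item[(a)] In the first family, $\log|\cX|=O(H)$. For the true reward, one offline
algorithm finds an optimal policy from $O(B)$ tuples per layer whenever
$d_h^{\pi^\star}\le B\mu_h$ for all $h$.
\item[(b)] In the second family, one offline algorithm $(n,\eps_0)$-learns every
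member, with $n=O(H^2\eps_0^{-2}\log H)$.
\end{enumerate}
\end{proposition}

\section{From Offline to Online RL through Density Ratios}
\label{sec:probe}

We describe the reduction (Section~\ref{sec:ideas}), state its guarantee together
with the necessity theorem (Section~\ref{sec:results}), and sketch the proof
(Section~\ref{sec:sketch}).

\subsection{Algorithm and Key Ideas}
\label{sec:ideas}

\Probe (Algorithm~\ref{alg:probe}) never runs $\Alg$ on the data it collects.
Instead it examines, before any interaction, how $\Alg$ would respond to every
possible dataset. It turns these responses into a weight function class, and then
explores with that class.

\paragraph{Extracting weight functions.}
Let $N_0=\lceil80/\eps_0^2\rceil$ and $N_1=\lceil n^2/\eps_0^2\rceil$. A
\emph{probe} $\omega$ consists of layers $k\le\ell\le H$, a threshold
$\theta\in\eps_0\mathbb{Z}\cap[-2,2]$, states $x^1,\dots,x^{N_0}$, and sign vectors
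$\xi^1,\dots,\xi^{N_0}\in\{\pm1\}^{\cA}$. It asks a yes-or-no question about the
output $\pihat=\Alg(\cD)$ on a dataset $\cD$ of horizon $\ell$. The probability of
a yes is
\begin{equation}
\label{eq:psi}
\psi_\omega(\cD)=\Prob\bigg[\frac1{N_0}\sum_{j=1}^{N_0}\sum_{a\in\cA}
\pihat_k(a\mid x^j)\,\xi^j(a)>\theta\bigg].
\end{equation}
Let $\cD^{i\leftarrow(z,y)}$ be $\cD$ with the $i$th tuple of layer $\ell$ replaced
by $(z,y)$. The influence of that reward on the answer is
\[
g_{\omega,\cD,i}(z)=\psi_\omega\big(\cD^{i\leftarrow(z,+1)}\big)
-\psi_\omega\big(\cD^{i\leftarrow(z,-1)}\big)\in[-1,1].
\]
Let $\cG$ contain all these functions and the zero function, and set
\begin{equation}
\label{eq:W}
\cW=\bigg\{\frac{n}{N_1}\sum_{j=1}^{N_1}g_j\;:\;g_1,\dots,g_{N_1}\in\cG\bigg\}.
\end{equation}
This class depends on $\Alg$ but not on the environment. We will show that every
difference $d_h^\pi-d_h^{\pi'}$ is close to $w\mu_h$ for some $w\in\cW$, where
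$\mu_h$ is a distribution from which the learner cannot sample.

\paragraph{Exploring with differences.}
Suppose we have run $\pi\ind{0},\dots,\pi\ind{t}$, and let $\Ehat\ind{j}$ denote
the average over the episodes of $\pi\ind{j}$. We represent the occupancy of a
target policy as
\begin{equation}
\label{eq:q}
q_h=d_h^{\pi\ind{0}}+\sum_{j=1}^t\beta_h^j\,\big(d_h^{\pi\ind{j}}-d_h^{\pi\ind{0}}\big),
\qquad\beta_h^j:\cZ\to[-1,1].
\end{equation}
The coefficients are quotients of weight functions, so the unknown $\mu_h$
cancels. Given $u,u^1,\dots,u^t\in\cW$, let $j(z)$ be the first index that
maximizes $|u^j(z)|$. If $j=j(z)$ and $u^j(z)\neq0$, let $\beta^j(z)$ be
$u(z)/u^j(z)$ clipped to $[-1,1]$. Otherwise let $\beta^j(z)=0$. Let $\cB_t$ be
the set of all tuples $(\beta^1,\dots,\beta^t)$ obtained in this way. For
$\beta=(\beta_1,\dots,\beta_H)\in\cB_t^H$ and a function $Y$ of the episode,
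define
\[
\Ehat_h^\beta[Y]=\Ehat\ind{0}[Y]+\sum_{j=1}^t
\big(\Ehat\ind{j}-\Ehat\ind{0}\big)\big[\beta_h^j(z_h)\,Y\big],
\qquad\Ehat_0^\beta=\Ehat\ind{0}.
\]

\paragraph{Certificates.}
Most members of $\cW$ come from datasets unrelated to the environment, so we must
check them. We use the test functions
\[
\cS_t=\Big\{\sign\Big(\textstyle\sum_{j=1}^t\beta^ju^j-u\Big):
(\beta^j)_j\in\cB_t,\ u,u^1,\dots,u^t\in\cW\Big\}.
\]
Given a tolerance $\tau$, we say that $\beta\in\cB_t^H$ \emph{certifies} $\pi$ if
it satisfies the flow equations of $\pi$ against these tests:
\begin{equation}
\label{eq:cert}
\Big|\Ehat_h^\beta\big[s(x_h,a_h)\big]-\Ehat_{h-1}^\beta\big[s(x_h,\pi_h(x_h))\big]\Big|
\le5\tau\qquad\text{for all }h\in[H],\ s\in\cS_t .
\end{equation}
A certified policy can be evaluated accurately. An uncertified policy must do
something new, so we run it.

\begin{algorithm}[t]
\caption{\Probe: online RL from a black-box offline algorithm}
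\label{alg:probe}
\begin{algorithmic}[1]
\State \textbf{input:} offline algorithm $\Alg$ with parameters $(n,\eps_0)$,
class $\Pi$, bound $C$, accuracy $\eps$, batch size $K$.
\State Form $\cW$ by \eqref{eq:W}. Set $\tau=\eps/(16H^2)$ and
$T=\lfloor HC/\tau\rfloor$. Pick any $\pi\ind{0}\in\Pi$.
\For{$t=0,\dots,T$}
\State Collect $K$ episodes with $\pi\ind{t}$.
\If{every $\pi\in\Pi$ is certified by some $\beta^\pi\in\cB_t^H$}
\State \Return $\argmax_{\pi\in\Pi}\sum_{h}\Ehat_h^{\beta^\pi}[R_h]$.
\EndIf
\State Let $\pi\ind{t+1}$ be any uncertified policy.
\EndFor
\State \Return $\pi\ind{0}$.
\end{algorithmic}
\end{algorithm}

\subsection{Main Results: The Reduction and the Necessity of Density Ratios}
\label{sec:results}

\begin{theorem}[Offline learnability implies online learnability]
\label{thm:main}
Let $\eps,\delta\in(0,1)$ and $\eps_0=\eps^2/(10^4H^6C)$. Suppose that $\Alg$
$(n,\eps_0)$-learns the true dynamics. Then \Probe, with $K$ as in \eqref{eq:K},
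returns with probability at least $1-\delta$ a policy $\pihat\in\Pi$ with
$J(\pihat)\ge\max_{\pi\in\Pi}J(\pi)-\eps$. The number of episodes is at most
\[
\poly(H,C,\eps^{-1})\cdot\Big(n^3\big(\log|\cX|+|\cA|\big)+\log(|\Pi|/\delta)\Big).
\]
\end{theorem}

The theorem holds environment by environment, and \Probe does not need to know
for which environments $\Alg$ works. So any coverable family of dynamics that is
learnable offline with polynomially many samples, even from the best possible
data, is learnable online with polynomially many episodes. Rewards are used only
to select the output, so the exploration is reward-free.

The main ingredient is the following theorem, which does not use coverability.

\begin{theorem}[Necessity of density ratios]
\label{thm:necessity}
Let $\eps_0\in(0,1]$. The functions in $\cW$ take values in $[-n,n]$, and
\[
\log|\cW|=O\big(n^3H\eps_0^{-4}(\log|\cX|+|\cA|)\big).
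\]
Suppose that $\Alg$ $(n,\eps_0)$-learns $P$, and let $\mu_h=\mu_h\ind{h}$ be the
last layer of its data distribution for horizon $h$. Then for all $\pi\in\Pi$,
$p\in\Delta(\Pi)$ and $h\in[H]$ there is $w\in\cW$ with
\begin{equation}
\label{eq:necessity}
\nrm{d_h^\pi-d_h^p-w\mu_h}_1\le9H\eps_0 .
\end{equation}
\end{theorem}

If the data are logged by a mixture of policies from $\Pi$, so that
$\mu_h=d_h^p$, then \eqref{eq:necessity} reads
$\nrm{d_h^\pi-(1+w)\mu_h}_1\le9H\eps_0$. That is, the class $1+\cW$ approximately
realizes the density ratio $d_h^\pi/\mu_h$ of every policy. The converse also
holds.

\begin{proposition}[Sufficiency]
\label{prop:converse}
Let $\mu_h=d_h^p$ for all $h$, and let $\cW'$ be a finite class of functions
bounded by $\gamma\ge1$. Suppose that for all $\pi\in\Pi$ and $h\in[H]$, some
$w\in\cW'$ has $\nrm{d_h^\pi-w\mu_h}_1\le\eta$. Then an offline algorithm that
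knows only $\cW'$ and $\Pi$ competes with $\Pi$ to within $14H^2\eta$, with
probability $9/10$, for every reward function and horizon. It uses
$O(\gamma^2\eta^{-2}\log(2H|\cW'||\Pi|))$ tuples per layer.
\end{proposition}

Thus, for product policy classes and logged data, offline learnability for
arbitrary rewards is polynomially equivalent to approximate density ratio
realizability. An algorithm may never mention density ratios, but it can succeed
only where a small class of them exists.

\subsection{Proof Sketch}
\label{sec:sketch}

Fix a layer $\ell$, and suppose that a function $\rho:\cZ\to[-1,1]$ has
noticeably different means under two policies at that layer. We show that $\rho$
correlates with some $g\in\cG$ under $\mu_\ell$. Theorem~\ref{thm:necessity} then
follows by duality and sparsification.

If we use $\rho$ or $-\rho$ as the reward, $\Alg$ must return different policies
in the two cases. This alone is not enough, since telling the two outputs apart
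may require knowing the dynamics. We therefore add penalties that fix the policy
at every layer except one. The output is then judged by a one-step decision
problem, and a short list of states and signs judges it almost as well. This list
is the probe. We now have a test with a short description that distinguishes the
two reward distributions. Changing the $n$ rewards one at a time, we find one
whose influence has correlation $\Omega(1/n)$ with $\rho$. This last step is the
hybrid argument of \citet{yao1982}, as used by \citet{vadhan2017} and
\citet{kothari2018} to turn refutation algorithms into learners.

For Theorem~\ref{thm:main}, the danger is that errors multiply across layers. They
do not, because the error $q_h-d_h^\pi$ of any candidate is close to $\mu_h$ times
a function built from $\cW$. Its sign is therefore essentially one of our tests,
and \eqref{eq:cert} gives
\[
\nrm{q_h-d_h^\pi}_1\le\nrm{q_{h-1}-d_{h-1}^\pi}_1+O(\tau).
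\]
This holds whether or not the data cover $\pi$. On the other hand, each
uncertified policy increases
$\sum_{h,z}\max_j|d_h^{\pi\ind{j}}(z)-d_h^{\pi\ind{0}}(z)|$ by more than $\tau$,
and coverability bounds this sum by $HC$.

\section{A Reduction for Value-Based Offline Algorithms}
\label{sec:relabel}

We now consider offline algorithms that work only for some rewards. In this
section $\cX$ and $\cA$ may be countably infinite. The learner has a finite class
$\cF$ of $[0,1]$-valued functions with $Q^\star\in\cF$, and $\Pi$ consists of their
greedy policies $\pi_f$. Let $V_{f,h}(x)=\max_af_h(x,a)$, with $V_{f,H+1}=0$. Each
$f\in\cF$ is the optimal value function of exactly one reward function, namely
\begin{equation}
\label{eq:implied}
r_h^f(z)=f_h(z)-\E_{x'\sim P_h(z)}\big[V_{f,h+1}(x')\big].
\end{equation}
For $f=Q^\star$ this is the true reward function. We call the offline algorithm
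only on rewards of this form.

\subsection{\Relabel: Exploration by Relabeling Rewards}

\paragraph{Offline data and algorithms.}
A \emph{record} for $p\in\Delta(\Pi)$ and a reward function $r$ is generated as
follows. Run $\pi\sim p$, stop at a uniformly random layer $h$, and report
$(z_1,\dots,z_h,y)$, where $y\in\{\pm1\}$ has conditional mean $r_h(z_h)$. A
reward is thus never shown together with the state that follows it. This is a
real restriction, but the usual least-squares, minimax and importance-weighted
estimators can be computed from records. They need only separate estimates of
moments such as $\E[u(z_h)R_h]$ and $\E[u(z_h)V(x_{h+1})]$.

An offline algorithm now receives a target policy and $n$ independent records, and
returns a policy $\pihat$ and a number $\vhat$. We measure coverage by
\[
\Conc(\pi,p)=\max_h\sum_{z:\,d_h^\pi(z)>0}\frac{d_h^\pi(z)^2}{d_h^p(z)} .
\]

\begin{definition}
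\label{def:handles}
An offline algorithm \emph{handles} $(f,p)$ with probability $\alpha$ if, with
target $\pi_f$ and records for $p$, each of the following holds with probability
at least $\alpha$:
\begin{enumerate}
\item[(i)] if the records have reward function $r^f$, then
$\vhat\ge J_{r^f}(\pi_f)-\eps$;
\item[(ii)] if the records have the true reward function, then
$\vhat\le J(\pihat)+\eps$.
\end{enumerate}
\end{definition}

Two standard types of guarantee, assumed for all rewards with optimal value
function in $\cF$, imply this whenever $\pi_f$ is covered. The first is accuracy of
an \emph{off-policy evaluator}, with $\pihat=\pi_f$. The second is the guarantee of
a \emph{pessimistic optimizer} \citep{jin2021pessimism,xie2021bellman}, whose lower
confidence bound $\vhat$ is always valid and is tight when the optimal policy is
covered. We assume nothing about uncovered targets.

\paragraph{The algorithm.}
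Although $r^f$ is unknown, $f_h(z_h)-V_{f,h+1}(x_{h+1})$ is an unbiased sample of
it. Rounding this sample randomly to $\pm1$ and discarding $x_{h+1}$ gives an exact
record for $r^f$. \Relabel (Algorithm~\ref{alg:relabel}) scores each $f$ by
\[
\text{(value claimed by $f$)}+\text{(output on real rewards)}
-\text{(output on relabeled rewards)}.
\]
For $f=Q^\star$ the two outputs have the same distribution, \emph{however badly the
offline algorithm behaves}, so they cancel and leave the optimal value. If $\pi_f$
is covered, the third term offsets the first, and the score is at most the value
of a policy that we hold. Maximizing the score is therefore optimistic. We allow a
list of $M$ offline algorithms, of which only one has to work; the basic case is
$M=1$.

\begin{algorithm}[t]
\caption{\Relabel: online RL from value-based offline algorithms}
\label{alg:relabel}
\begin{algorithmic}[1]
\State \textbf{input:} offline algorithms $\Alg_1,\dots,\Alg_M$ that use $n$
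records, class $\cF$, parameters $T,\eps,\delta$.
\State Set $m=3\lceil6\ln(12TM|\cF|/\delta)\rceil$ and $\cC=\varnothing$. Pick any
$\pi\ind{0}\in\Pi$.
\State Compute estimates $\widehat V_f$ of $\E[V_{f,1}(x_1)]$, all $\eps$-accurate
with probability $1-\delta/3$.
\For{$t=1,\dots,T$}
\State Collect $m$ batches of $n$ episodes from
$p\ind{t}=\mathsf{Unif}(\pi\ind{0},\dots,\pi\ind{t-1})$.
\For{$f\in\cF$ and $j\in[M]$}
\State Run $\Alg_j$ with target $\pi_f$ on each batch, once with real and once
with relabeled rewards.
\State Let $U_{f,j}$ be the $(m/3)$th largest $\vhat$ among the real runs.
\State Let $L_{f,j}$ be the $(m/3)$th smallest $\vhat$ among the relabeled runs.
\EndFor
\State Let $f\ind{t}$ maximize $\widehat V_f+\min_j(U_{f,j}-L_{f,j})$, and set
$\pi\ind{t}=\pi_{f\ind{t}}$.
\State Add to $\cC$ the policies returned by the real runs for $f\ind{t}$.
\EndFor
\State Estimate the values of all policies in $\cC$ by rollouts, to within
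$\eps/2$ with probability $1-\delta/3$.
\State \Return the policy with the largest estimate.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Reduction for value-based algorithms]
\label{thm:relabel}
Let $Q^\star\in\cF$. Suppose that whenever $\Conc(\pi_f,p)\le2HC\ln(85n)$, at least
one of $\Alg_1,\dots,\Alg_M$ handles $(f,p)$ with probability $9/10$. Then \Relabel
with $T=30n$ returns a $5\eps$-optimal policy with probability at least
$1-\delta$. If $M=1$, or if every algorithm returns its target policy, the number
of episodes is
\[
O\big(n^2m+nm^2/\eps^2\big),\qquad m=O\big(\log(2nM|\cF|/\delta)\big).
\]
\end{theorem}

If the offline sample size is polynomial in the concentrability, the offline
algorithm is thus needed only at concentrability $\widetilde O(HC)$. There is no
dependence on $\log|\cX|$ or $|\cA|$.

\subsection{Applying the Reduction}

The algorithm that works may depend on $f$, on $p$ and on the environment, and the
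cost of a long list is only $\log M$. This makes the reduction easy to apply.

\begin{proposition}
\label{prop:examples}
Let $Q^\star\in\cF$. In each of the following settings, \Relabel with a suitable
list of algorithms and a suitable $T$ finds an $\eps$-optimal policy with
probability $1-\delta$. The number of episodes is polynomial in $H$, $C$,
$\eps^{-1}$, $\log\delta^{-1}$ and the log-cardinalities of the classes.
\begin{enumerate}
\item[(a)] A known finite class $\cW'$ contains $d_h^\pi/d_h^{\pi'}$ for all
$\pi,\pi'\in\Pi$ and $h\in[H]$, with $c/0=\infty$ for $c>0$ and $0/0=1$.
\item[(b)] The class $\cF$ is Bellman complete: $\cT_h\cF_{h+1}\subseteq\cF_h$ for
all $h$, where $\cT_h$ is the Bellman optimality operator.
\end{enumerate}
\end{proposition}

These conclusions are due to \citet{amortila2024harnessing} and
\citet{xie2023role}, respectively, whose direct analyses give better rates. Our
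point is that both follow from one reduction.

\section{Discussion}
\label{sec:discussion}

Under coverability, the passage from offline to online RL does not depend on the
design of a particular algorithm. For arbitrary rewards, the reason is that every
successful offline algorithm implicitly models density ratios. We close with the
main limitations of these results.

\paragraph{Computation.}
\Probe enumerates all datasets, and \Relabel enumerates $\cF$. The cryptographic
separation between exploration and regression of \citet{golowich2024} suggests that
an efficient reduction would need stronger offline oracles.

\paragraph{Rates.}
Our polynomial overheads are large, and we have no matching lower bounds. We do not
know whether a black-box reduction can preserve a $1/\eps^2$ rate.

\paragraph{Rewards observed with next states.}
Both proofs use rewards that are observed without the following state. This is why
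Definition~\ref{def:learns} ranges over horizons, and why records are cut. We do
not cover algorithms that need the next state in order to interpret a reward.

\appendix

\section{Additional Related Work}

\paragraph{Online reinforcement learning.}
Coverability alone does not make policy learning tractable
\citep{jia2023agnostic}, and \citet{li2026} determine what can be guaranteed from
the spanning capacity of the policy class. With resets, coverability and
$Q^\star$-realizability suffice \citep{mhammedi2024}. \citet{huang2023} explore by
estimating occupancies in low-rank MDPs, \citet{amortila2024scalable} use weight
functions under pushforward coverability, and \citet{kwon2024} derive online
guarantees for latent MDPs from an off-policy evaluation lemma. These works analyze
specific estimators.

\paragraph{Offline reinforcement learning.}
Value realizability and concentrability are insufficient offline
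\citep{foster2022offline,jia2024offline}. Those lower bounds exhibit particular
hard families, whereas Theorem~\ref{thm:necessity} describes every family that is
learnable for arbitrary rewards. Fitting weights to flow equations is due to
\citet{liu2018} and \citet{uehara2020}. Our sign tests come from minimum distance
estimation \citep{yatracos1985}. The correspondence \eqref{eq:implied} between
values and rewards is classical \citep{ng1999,nachum2019}. For an
importance-weighted evaluator, the score in \Relabel is essentially a doubly robust
estimate \citep{jiang2016}.

\paragraph{Reductions.}
Hybrid RL runs offline methods on a mixture of online data and given exploratory
data \citep{song2023,amortila2024harnessing}. Another line of work reduces online
decision making to offline \emph{estimation} of a model
\citep{foster2024online,hu2026}. Our oracles return only a policy, or a policy and
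a number.

\section{Technical Tools}

Fix a deterministic policy $\pi$ and signed measures $q_1,\dots,q_H$ on $\cZ$. Let
$e_h=\nrm{q_h-d_h^\pi}_1$ and $e_0=0$. For $s:\cZ\to[-1,1]$, write
$s^\pi(x)=s(x,\pi_h(x))$ at layer $h$, and define the flow residual
\[
\Lambda_h(s)=\ip{s}{q_h}-\sum_zq_{h-1}(z)\,\E_{x'\sim P_{h-1}(z)}[s^\pi(x')].
\]
For $h=1$, the second term is replaced by $\E_{x\sim d_1}[s^\pi(x)]$.

\begin{lemma}[Flow test]
\label{lem:flow}
\emph{(a)} For all $h$ and $s$, $|\Lambda_h(s)|\le e_h+e_{h-1}$.
\emph{(b)} Suppose that for each $h$ there is $s_h:\cZ\to[-1,1]$ with
$e_h\le\ip{s_h}{q_h-d_h^\pi}+\kappa$ and $|\Lambda_h(s_h)|\le\lambda$. Then
$e_h\le h(\kappa+\lambda)$ for all $h$.
\end{lemma}
\begin{proof}
The true occupancies have zero residual. Subtracting their equation gives
$|\Lambda_h(s)-\ip{s}{q_h-d_h^\pi}|\le e_{h-1}$. This proves (a). Under the
hypothesis of (b), it gives $e_h\le e_{h-1}+\kappa+\lambda$.
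\end{proof}

The next lemma is a form of the coverability potential of \citet{xie2023role} and
\citet{amortila2024harnessing}.

\begin{lemma}[Potential]
\label{lem:potential}
Let $d\ind{0},\dots,d\ind{T}$ and $\mu$ be distributions with $d\ind{t}\le C\mu$,
and let $S_t=\sum_{j\le t}d\ind{j}$. Then, with $0/0=0$,
\[
\sum_{t=1}^T\sum_z\frac{d\ind{t}(z)^2}{S_t(z)}\le C\big(1+\ln(T+1)\big).
\]
\end{lemma}
\begin{proof}
Fix $z$ and let $c=C\mu(z)$. The $t$th term is at most
$d\ind{t}(z)\min\{1,c/S_t(z)\}$, which is at most the integral of $\min\{1,c/u\}$
over $u\in[S_{t-1}(z),S_t(z)]$. Since $S_T(z)\le(T+1)c$, these integrals sum to at
most $c(1+\ln(T+1))$. Now sum over $z$.
\end{proof}

\section{Proofs from Section~\ref{sec:probe}}

\subsection{Proof of Theorem~\ref{thm:necessity}}

\paragraph{Size of the class.}
There are at most $H^2(4/\eps_0+1)(|\cX|2^{|\cA|})^{N_0}$ probes, and at most
$(2|\cX|^2|\cA|)^{nH}$ datasets of each horizon. Hence
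$\log|\cG|=O((nH+\eps_0^{-2})(\log|\cX|+|\cA|))$. The claimed bound follows from
$|\cW|\le|\cG|^{N_1}$.

Now fix $\pi$, $p$ and a layer $\ell$. All datasets below have horizon $\ell$ and
are drawn from $\mu\ind{\ell}$. The main claim is that for every
$\rho:\cZ\to[-1,1]$,
\begin{equation}
\label{eq:claim}
\ip{\rho}{d_\ell^\pi-d_\ell^p}>8H\eps_0
\quad\Longrightarrow\quad
\max_{g\in\cG}\ip{\rho}{g\mu_\ell}\ge2/n .
\end{equation}
Steps 1--4 prove this claim, so assume that its left side holds.

\paragraph{Step 1: Locating one decision.}
Some $\pi'\in\Pi$ has $\ip{\rho}{d_\ell^\pi-d_\ell^{\pi'}}>8H\eps_0$. For a layer
$k\le\ell$ and a rule $b:\cX\to\Delta(\cA)$, let
\[
\sigma[b]=(\pi_1,\dots,\pi_{k-1},b,\pi'_{k+1},\dots,\pi'_\ell),
\qquad u(b)=\ip{\rho}{d_\ell^{\sigma[b]}} .
\]
As $k$ ranges over $[\ell]$, the differences $u(\pi_k)-u(\pi'_k)$ sum to
$\ip{\rho}{d_\ell^\pi-d_\ell^{\pi'}}$. So we can fix $k$ with
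$u(\pi_k)-u(\pi'_k)>8\eps_0$. Let $c\in[-1,1]$ be the midpoint of these two
numbers. Both $\sigma[\pi_k]$ and $\sigma[\pi'_k]$ belong to $\Pi^+$.

\paragraph{Step 2: Fixing all other decisions.}
For $h\ne k$, let $\sigma_h$ be the rule that $\sigma[b]$ uses at layer $h$. It
does not depend on $b$. Define two reward functions with values in $[-1,1]$:
\[
r_h^{\pm}(x,a)=\tfrac13\Big(\pm\rho(x,a)\,\I\{h=\ell\}
-2\,\I\{h\ne k,\ a\ne\sigma_h(x)\}\Big).
\]
The policy $\sigma[b]$ is never penalized, so $3J_{r^\pm}(\sigma[b])=\pm u(b)$.

Take any Markov policy $\pihat$. Couple its trajectory with that of
$\sigma[\pihat_k]$ so that they agree until $\pihat$ first takes a penalized
action. If this happens, the two values of $\rho(z_\ell)$ differ by at most $2$,
and the penalty inside the parentheses is at least $2$. Otherwise the trajectories
coincide. Therefore $3J_{r^\pm}(\pihat)\le\pm u(\pihat_k)$.

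Now let $\pihat$ be the output of $\Alg$. By Definition~\ref{def:learns}, each of
the following holds with probability at least $9/10$:
\begin{equation}
\label{eq:gap}
\begin{aligned}
u(\pihat_k)&\ge u(\pi_k)-3\eps_0>c+\eps_0&&\text{when the reward function is }r^+,\\
u(\pihat_k)&\le u(\pi'_k)+3\eps_0<c-\eps_0&&\text{when the reward function is }r^-.
\end{aligned}
\end{equation}

\paragraph{Step 3: Finding a probe.}
Let $Q(x,a)\in[-1,1]$ be the mean of $\rho(z_\ell)$ when we start from $(x,a)$ at
layer $k$ and then follow $\pi'$. Then
$u(b)=\E^\pi[\sum_ab(a\mid x_k)Q(x_k,a)]$.

We draw a random probe, independently of the dataset and of $\Alg$. Let
$(x^j,\xi^j)$ be i.i.d., where $x^j$ has the law of $x_k$ under $\pi$ and
$\E[\xi^j(a)\mid x^j]=Q(x^j,a)$. Let $\theta$ be a multiple of $\eps_0$ within
$\eps_0/2$ of $c$. Given $\pihat$, the average in \eqref{eq:psi} has mean
$u(\pihat_k)$ and variance at most $1/N_0$. By Chebyshev's inequality, it is within
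$\eps_0/2$ of its mean with probability at least $19/20$.

By \eqref{eq:gap}, this average exceeds $\theta$ with probability at least $0.85$
under $r^+$, and at most $0.15$ under $r^-$. Hence some fixed probe $\omega$
satisfies
\[
\E_{r^+}[\psi_\omega(\cD)]-\E_{r^-}[\psi_\omega(\cD)]\ge0.7 .
\]

\paragraph{Step 4: Finding an influential reward.}
The two laws of $\cD$ differ only in the $n$ rewards of layer $\ell$. Let $\E_i$
refer to the law in which the first $i$ of these follow $r^+$ and the others follow
$r^-$. Then $\E_i[\psi_\omega]-\E_{i-1}[\psi_\omega]\ge0.7/n$ for some $i$.

Under both laws, the $i$th tuple $(z,y)$ is independent of the rest of the dataset,
and $z\sim\mu_\ell$. Given $z$, the probabilities of $y=+1$ differ by
$(r_\ell^+(z)-r_\ell^-(z))/2=\rho(z)/3$. Consequently,
\[
\E_i[\psi_\omega]-\E_{i-1}[\psi_\omega]
=\tfrac13\,\E_i\big[\ip{\rho}{g_{\omega,\cD,i}\,\mu_\ell}\big].
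\]
Some dataset $\cD$ therefore has $\ip{\rho}{g_{\omega,\cD,i}\,\mu_\ell}\ge2.1/n$.
This proves \eqref{eq:claim}. We used no guarantee for $\Alg$ under the
intermediate laws.

\paragraph{Step 5: Duality and sparsification.}
We have $0\in\cG$, and $\ip{\rho}{d_\ell^\pi-d_\ell^p}\le2$ for every $\rho$. So
\eqref{eq:claim} implies
\[
\max_{\rho\in[-1,1]^{\cZ}}\ \min_{v\in n\cdot\conv(\cG)}
\ip{\rho}{d_\ell^\pi-d_\ell^p-v\mu_\ell}\le8H\eps_0 .
\]
Both sets are polytopes and the objective is affine in each argument. By the
minimax theorem, there is a distribution $\nu$ on $\cG$ such that
$v=n\,\E_{g\sim\nu}[g]$ satisfies
$\nrm{d_\ell^\pi-d_\ell^p-v\mu_\ell}_1\le8H\eps_0$.

We finish with Maurey's sampling argument \citep{pisier1981}. Draw
$g_1,\dots,g_{N_1}$ independently from $\nu$, and let
$w=(n/N_1)\sum_jg_j\in\cW$. For each $z$ we have
$\E|w(z)-v(z)|\le n/\sqrt{N_1}\le\eps_0$. So some $w\in\cW$ has
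$\nrm{(w-v)\mu_\ell}_1\le\eps_0$, and \eqref{eq:necessity} follows. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Write $\Delta_h^\pi=d_h^\pi-d_h^{\pi\ind{0}}$ and $\eta=\tau^2/(4HC)$. Our choices
of parameters give $9H\eps_0\le\eta$ and $2(T+1)\eta\le\tau$. By
Theorem~\ref{thm:necessity}, for every $\pi\in\Pi$ and $h$ there is
$w_h^\pi\in\cW$ with
\begin{equation}
\label{eq:approx}
\nrm{\Delta_h^\pi-w_h^\pi\mu_h}_1\le\eta .
\end{equation}
For $\pi=\pi\ind{j}$ we write $\Delta_h^j$ and $w_h^j$.

\paragraph{Concentration.}
Every empirical mean that the algorithm might compute is the mean of a function
$b(z_h)Y$. Here $b$ is $1$ or a component of a member of $\bigcup_{t\le T}\cB_t$.
The factor $Y$ is $R_h$, $s(z_h)$ or $s(x_{h+1},\pi_{h+1}(x_{h+1}))$, with
$s\in\bigcup_{t\le T}\cS_t$ and $\pi\in\Pi$. These functions form a fixed class
$\cY$ with values in $[-1,1]$. Since $|\cB_t|\le|\cW|^{t+1}$ and
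$|\cS_t|\le|\cW|^{2t+2}$, we have
$\ln|\cY|=O(T\ln(2|\cW|)+\ln(H|\Pi|))$. Set
\begin{equation}
\label{eq:K}
K=\big\lceil2(4T+2)^2\tau^{-2}\ln\big(2(T+1)|\cY|/\delta\big)\big\rceil .
\end{equation}
Each batch is i.i.d.\ given the past. By Hoeffding's inequality and a union bound,
with probability $1-\delta$ all these means are accurate to within $\tau/(4T+2)$ in
all batches. We work on this event.

Each $\Ehat_h^\beta[Y]$ combines at most $2T+1$ means, so it is within $\tau/2$ of
its population version. In particular, the difference in \eqref{eq:cert} is within
$\tau$ of $\Lambda_h(s)$, for the measures $q_h$ in \eqref{eq:q}.

Fix a round $t\le T$. For every $\pi\in\Pi$ and $\beta\in\cB_t^H$,
\eqref{eq:approx} and $|\beta_h^j|\le1$ give
\begin{equation}
\label{eq:phi}
\nrm{(q_h-d_h^\pi)-\phi_h\mu_h}_1\le(t+1)\eta\le\tau/2,
\qquad\text{where }\phi_h=\sum_{j=1}^t\beta_h^jw_h^j-w_h^\pi .
\end{equation}

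\paragraph{Certified policies are evaluated accurately.}
Suppose that $\beta$ certifies $\pi$. The function $s_h=\sign(\phi_h)$ belongs to
$\cS_t$, so $|\Lambda_h(s_h)|\le6\tau$. Using \eqref{eq:phi} twice,
\[
e_h\le\nrm{\phi_h\mu_h}_1+\tau/2=\ip{s_h}{\phi_h\mu_h}+\tau/2
\le\ip{s_h}{q_h-d_h^\pi}+\tau .
\]
Lemma~\ref{lem:flow}(b) gives $e_h\le7\tau h$. Hence
\[
\Big|\sum_h\Ehat_h^\beta[R_h]-J(\pi)\Big|\le\sum_h(7\tau h+\tau/2)
\le8H^2\tau=\eps/2 .
\]
So if every policy is certified, the returned policy is $\eps$-optimal in $\Pi$.

\paragraph{Uncertified policies make progress.}
Let $M_h(z)=\max_{1\le j\le t}|\Delta_h^j(z)|$ and
$m_h(z)=\max_{1\le j\le t}|w_h^j(z)|$, with empty maxima equal to zero. We claim
that $\pi$ is certified whenever
\begin{equation}
\label{eq:covered}
\nrm{(|\Delta_h^\pi|-M_h)_+}_1\le\tau\qquad\text{for all }h .
\end{equation}
Build $\beta_h\in\cB_t$ from $(w_h^\pi,w_h^1,\dots,w_h^t)$. Then
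$\sum_j\beta_h^jw_h^j$ equals $w_h^\pi$ clipped to $[-m_h,m_h]$, so
$|\phi_h|=(|w_h^\pi|-m_h)_+$. By \eqref{eq:approx} and \eqref{eq:covered},
\[
\nrm{\phi_h\mu_h}_1\le\nrm{(|\Delta_h^\pi|-M_h)_+}_1+(t+1)\eta\le3\tau/2 .
\]
Thus $e_h\le2\tau$ by \eqref{eq:phi}, and $|\Lambda_h(s)|\le4\tau$ for all $s$ by
Lemma~\ref{lem:flow}(a). So \eqref{eq:cert} holds, which proves the claim.

An uncertified policy therefore violates \eqref{eq:covered}, and adding it raises
$\sum_h\nrm{M_h}_1$ by more than $\tau$. But
$M_h\le\max_{\pi\in\Pi}d_h^\pi\le C\mu_h^\star$, so this sum never exceeds $HC$. At
most $T$ policies can be added, so all policies are certified by round $T$.

\paragraph{Number of episodes.}
The total is at most
\[
(T+1)K=O\big(H^{16}C^4\eps^{-6}\log(2|\cW||\Pi|/\delta)\big).
\]
Substituting the bound on $\log|\cW|$ from Theorem~\ref{thm:necessity} completes
the proof. \qed

\subsection{Proof of Proposition~\ref{prop:converse}}

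We give the proof for horizon $H$; shorter horizons are identical. For
$w_1,\dots,w_H\in\cW'$, let $q_h=w_h\mu_h$. Use the tests $\sign(w-w')$ with
$w,w'\in\cW'$. Each residual $\Lambda_h(s)$ is a difference of two expectations
over offline tuples. For $h=1$, this uses that $\mu_1$ has state marginal $d_1$. By
Hoeffding's inequality, with probability $9/10$ the stated sample size gives
$\eta$-accurate estimates of all residuals, for all $\pi\in\Pi$, and of all
quantities $\ip{r_h}{w\mu_h}$.

For each $\pi$, choose $(w_h)$ to minimize the largest estimated $|\Lambda_h(s)|$.
Let $(w_h^\circ)$ be the approximations given by the hypothesis. Their residuals
are at most $2\eta$ by Lemma~\ref{lem:flow}(a), so those of $(w_h)$ are at most
$4\eta$. The test $s_h=\sign(w_h-w_h^\circ)$ satisfies
$e_h\le\ip{s_h}{q_h-d_h^\pi}+2\eta$. Lemma~\ref{lem:flow}(b) then gives
$e_h\le6\eta h$. So the estimate of $\sum_h\ip{r_h}{q_h}$ is within $7H^2\eta$ of
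$J_r(\pi)$. Return the policy with the largest estimate. \qed

\section{Proofs from Section~\ref{sec:relabel}}

We first prove a statement that does not refer to any notion of coverage.

\begin{lemma}
\label{lem:relabel}
Let $Q^\star\in\cF$. Suppose that for every sequence
$f\ind{1},\dots,f\ind{T}\in\cF$ there is a round $t$ in which some $\Alg_j$ handles
$(f\ind{t},p\ind{t})$ with probability $5/6$. Then \Relabel returns a
$5\eps$-optimal policy with probability at least $1-\delta$. If $M=1$, or if every
algorithm returns its target policy, it uses $O(Tnm+Tm^2/\eps^2)$ episodes.
\end{lemma}
\begin{proof}
To form a record from an episode, draw $h$ uniformly and round either $R_h$ or
$f_h(z_h)-V_{f,h+1}(x_{h+1})$ to $\pm1$, preserving its mean. Given the logging
policy and $z_1,\dots,z_h$, the result has mean $r_h(z_h)$ or $r_h^f(z_h)$,
respectively. The law of a sign is determined by its mean. So these are exact
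records for the true reward function and for $r^f$.

Condition on the past at round $t$. We use the following case of Hoeffding's
inequality. Among $m$ i.i.d.\ trials, the frequency of an event falls short of its
probability by $1/6$ or more with probability at most $e^{-m/18}$. We apply it to
two groups of events.
\begin{itemize}
\item For $f=Q^\star$ and each $j$, the real and relabeled outputs $\vhat$ have the
same law. At least $m/3$ real outputs are at least its median, and at least $m/3$
relabeled outputs are at most its median. Thus $U_{Q^\star,j}\ge L_{Q^\star,j}$.
\item For each $f$ such that some $\Alg_j$ handles $(f,p\ind{t})$ with probability
$5/6$, fix one such $j$. Fewer than $m/3$ runs violate (i) in
Definition~\ref{def:handles}, and fewer than $m/3$ violate (ii). Thus
$L_{f,j}\ge J_{r^f}(\pi_f)-\eps$, and some real run returns $\pihat$ with
$U_{f,j}\le J(\pihat)+\eps$.
\end{itemize}
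Over all rounds, the failure probability is at most
$T(2M+2|\cF|)e^{-m/18}\le\delta/3$. Assume that there is no failure and that all
estimates are accurate.

In every round, the score of $Q^\star$ is at least
$\widehat V_{Q^\star}\ge J(\pi^\star)-\eps$. Take the round given by the
hypothesis, and let $f=f\ind{t}$. Summing \eqref{eq:implied} along $\pi_f$ gives
$J_{r^f}(\pi_f)=\E[V_{f,1}(x_1)]$. Since $f$ has the largest score, some
$\pihat\in\cC$ satisfies
\[
J(\pi^\star)-\eps\le\widehat V_f+U_{f,j}-L_{f,j}\le J(\pihat)+3\eps .
\]
The final selection loses at most another $\eps$. The rounds use $Tmn$ episodes.
In the two stated cases $|\cC|\le Tm$, so the initial and final estimates use
$O(Tm^2/\eps^2)$ episodes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relabel}]
Fix any sequence $f\ind{1},\dots,f\ind{T}$. There are $15n+1$ rounds with
$15n\le t\le30n$, and each has $t+1\le2(15n+1)$. Applying
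Lemma~\ref{lem:potential} in every layer and averaging over these rounds, we find
one with
\[
\Conc(\pi\ind{t},p\ind{t+1})\le2HC\big(1+\ln(30n+1)\big)\le2HC\ln(85n).
\]
So some $\Alg_j$ handles $(f\ind{t},p\ind{t+1})$ with probability $9/10$.

The mixture $p\ind{t+1}$ is obtained from $p\ind{t}$ by moving mass $1/(t+1)$ to
$\pi\ind{t}$. Hence the laws of $n$ records under the two mixtures are within
$n/(t+1)<1/15$ in total variation. The same algorithm therefore handles
$(f\ind{t},p\ind{t})$ with probability $9/10-1/15=5/6$, and
Lemma~\ref{lem:relabel} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
It suffices to find a $5\eps$-optimal policy. All algorithms below return their
target policy.

(a) Let $T=\lceil2HC/\eps\rceil$. On the support of $d_h^{p\ind{t}}$, the ratio
$d_h^\pi/d_h^{p\ind{t}}$ is the reciprocal of an average of $t$ members of $\cW'$.
For each choice $(w_1,\dots,w_H)$ of such reciprocals with $t\le T$, include the
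evaluator
\[
\vhat=\frac Hn\sum_{i=1}^n\min\{w_{h_i}(z^i),T\}\,y^i ,
\]
where record $i$ ends at layer $h_i$ with pair $z^i$ and reward $y^i$. Then
$M\le(2|\cW'|)^{TH}$.

For the correct choice of weights, and any reward function, the bias at round $t$
is at most
\[
\sum_h\nrm{(d_h^{\pi\ind{t}}-Td_h^{p\ind{t}})_+}_1
\le\sum_h\nrm{(d_h^{\pi\ind{t}}-\max_{j<t}d_h^{\pi\ind{j}})_+}_1 .
\]
The right sides sum over $t$ to at most $HC$, so some round has bias at most
$\eps/2$. The variance is at most $H^2T^2/n$. With
$n=\lceil24H^2T^2/\eps^2\rceil$, Chebyshev's inequality gives the hypothesis of
Lemma~\ref{lem:relabel}.

(b) Fix $B\ge1$ and let $\zeta=\eps^2/(8BH^2)$. We use one algorithm for each
$f\in\cF$. On records with reward function $r$, it estimates
$\ip{u}{(r_h^f-r_h)d_h^p}$ for every $h$ and every $u\in\cF_h-\cF_h$. It uses
records that stop at layer $h$ for $r_h$, and records that stop at layer $H$ for
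$r_h^f$. If all estimates are at most $\zeta$ in absolute value, it outputs an
estimate of $\E[V_{f,1}(x_1)]$. Otherwise it outputs $0$.

With $n=O(H^2\zeta^{-2}\log(2H|\cF|))$, with probability $9/10$ the first estimates
are all $\zeta$-accurate and the last is $\eps/2$-accurate. For $r=r^f$ the test
then passes, which gives (i). For the true reward function,
$r_h^f-r_h=f_h-\cT_hf_{h+1}$ is itself one of the functions $u$. So if the test
passes, its mean square under $d_h^p$ is at most $2\zeta$. If also
$\Conc(\pi_f,p)\le B$, the Cauchy--Schwarz inequality gives
\[
\E[V_{f,1}(x_1)]-J(\pi_f)=\sum_h\ip{r_h^f-r_h}{d_h^{\pi_f}}
\le H\sqrt{2B\zeta}=\eps/2 .
\]
This gives (ii), which also holds when the output is $0$. Since $n$ is polynomial
in $B$, some $B=\widetilde O(HC)$ satisfies $B\ge2HC\ln(85n)$, and
Theorem~\ref{thm:relabel} applies.
\end{proof}

\section{Proof of Proposition~\ref{prop:limits}}

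We use a combination lock with uninformative observations, in the spirit of
\citet{sekhari2021}.

\paragraph{Construction.}
Let $\cA=\{0,1\}$, let $\Pi$ be the set of action sequences, and let $S=H4^H$. An
instance is given by a key $\kappa\in\{0,1\}^{H-1}$ and sets
$G_2,\dots,G_{H-1}\subset[2S]$ of size $S$. The first state is fixed and is
\emph{good}. The state at layer $h+1$ is good exactly when the state at layer $h$
is good and $a_h=\kappa_h$. For $1<h<H$, the state is uniform on $G_h$ if it is
good, and uniform on $[2S]\setminus G_h$ otherwise. The last state is $\kappa$ if
it is good and $\bot$ otherwise. The only nonzero reward is $1$ at a good last
state.

In each layer, every occupancy is one of at most four distributions, determined by
goodness and the action. We call these \emph{cells}. Thus $\Ccov\le4$. This is the
first family. The second has, in addition, one unreachable state for each possible
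instance.

\paragraph{Online lower bound.}
Draw $\kappa$ and the sets $G_h$ uniformly. Count a run of the output policy as one
more episode, so that there are $N\le2^{H-4}$ episodes. Consider an ideal process
in which every intermediate state is uniform among those not yet seen in its layer,
and the last state is always $\bot$.

Condition on $\kappa$ and on a history with no repeated intermediate state. The
next real intermediate state is a repeat with probability at most $N/S$. Otherwise
it is uniform among the unseen states, by symmetry of $G_h$. So the two processes
can be coupled until a state repeats or the key is played. In the ideal process,
the actions are independent of $\kappa$. The final episode is therefore rewarded
with probability at most
\[
HN^2/S+N2^{1-H}\le2^{-8}+2^{-3}<1/7 .
\]

\paragraph{Offline upper bounds.}
In (a), $\mu_H$ gives mass at least $1/B$ to the state $\kappa$. So $O(B)$ tuples
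reveal the key with probability $9/10$.

In (b), let $\mu_h$ put half of its mass on the unreachable state that names the
true instance, and spread the rest evenly over the reachable cells. With high
probability the algorithm sees that name, after which it can assign each tuple to
its cell. Each cell has mass at least $1/8$. So $O(H^2\eps_0^{-2}\log H)$ tuples per
layer estimate the mean reward of every cell to within $\eps_0/(2H)$. Each policy
in $\Pi$ visits a known sequence of cells, so the empirically best policy is
$\eps_0$-optimal in $\Pi$, for every reward function and horizon. \qed

\end{document}
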